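# Optimal Error Exponents for Low-Rank Computation with Linear Memristor Networks of Even Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Write noise limits the accuracy of vector–matrix multiplication (VMM) on memristor arrays. Consider $n\times n$ matrices with harmonically decaying singular values, largest singular value of order $n$, and rank of order $n^\alpha$, where $0<\alpha\le1$. Lu, Frey, Draper and Zhu used two serial steps to reduce the mean squared error from $\mathcal O(n^2)$ to $\max\{\mathcal O(n^{3/2}),\mathcal O(n^{2-\alpha})\}$. Under the same noise model, memristor count and conductance constraint, we reach $\mathcal O(n^\alpha)$ with four steps, and $\mathcal O(n^{1-(d-1)(1-\alpha)})$ with $2d$ steps for every fixed $d\ge2$.

Our scheme is an acyclic linear network that uses each memristor once. Its adders and fixed gains are assumed exact and do not depend on the singular vectors. A converse shows that these exponents are optimal among such networks. More generally, for every singular-value profile, we show that their minimax error at fixed depth $2d$ equals the squared Schatten $2/(d+1)$ quasi-norm divided by $n^d$, up to a polylogarithmic factor.

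## 1. Introduction

In-memory computing avoids moving a large matrix to a processor by multiplying where the matrix is stored. In a memristor crossbar, the coefficients are conductances, the input is a vector of voltages, and the output currents form a vector–matrix multiplication (VMM). Conductances cannot be written exactly, and each write error persists in all later products. A basic question is how accurately a given number of noisy memristors can multiply.

Earlier work has analyzed the propagation of conductance noise [3], protected dot products with codes [4], and spread a coefficient over several devices [5, 6]. When write errors can be measured, further devices can be programmed to compensate for them [7]. We use no such measurements. The closest work is that of Lu, Frey, Draper and Zhu [1], who factor a low-rank approximation of the matrix and average repeated copies of the two factors. For $n\times n$ matrices with singular values $\lambda/i$, $\lambda=\mathcal O(n)$, and rank of order $n^\alpha$, they report the error order $\max\{\mathcal O(n^{3/2}),\mathcal O(n^{2-\alpha})\}$ [1, Prop. 5]. Their follow-up [2] adds conductance scaling, derives exact error and power expressions, and optimizes them numerically.

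Averaging $t$ copies reduces a variance by the factor $t^{-1}$. We propose a scheme with $2d$ serial steps in which this factor is of order $t^{-d}$. This is possible because a network that is linear in its input can still be nonlinear in its conductances. For the matrices above, with $\lambda=\Theta(n)$ and $n^2$ memristors, the results compare as follows.

| Scheme | Steps | Error |
|---|---|---|
| Direct crossbar | $1$ | $\Theta(n^2)$ |
| Low-rank scheme [1] | $2$ | $\max\{\mathcal O(n^{3/2}),\mathcal O(n^{2-\alpha})\}$ |
| Scaled scheme [2], optimally tuned (Proposition 10) | $2$ | $\Theta(n\ln^2n)$ |
| Proposed | $4$ | $\mathcal O(n^\alpha)$ |
| Proposed, fixed $d\ge2$ | $2d$ | $\mathcal O(n^{1-(d-1)(1-\alpha)})$ |
| Proposed | unrestricted | $\mathcal O(n\exp(-c\,n^{(1-\alpha)/3}))$ |

We also prove a converse for all acyclic linear networks that use each memristor once and whose wiring is fixed before the singular vectors are known. At each fixed even depth it matches our scheme up to a polylogarithmic factor, for every singular-value profile. For $\alpha=1$, four steps attain the order $\Theta(n)$, which no depth can improve. As in [1], only the memristors are noisy and only they are counted. Our scheme needs additional exact peripheral circuitry, including two fixed dense transforms that depend only on the dimensions.

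Several ingredients are borrowed. Reliable voting with unreliable switches goes back to von Neumann [8] and Moore and Shannon [9]. We combine estimates of different orders by Smolyak's rule [10], and bound dynamic range with Kashin's representation [11, 12]. The converse adapts the quantum random-access-code method that Kerenidis and de Wolf introduced for locally decodable codes [13]. A related dimension count appears in [14].

## 2. System Model

### 2.1. VMM on memristor networks

Bold lowercase letters denote row vectors, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The goal is to compute $\mathbf c=\mathbf b\mathbf A$ with $\mathbf A\in\mathbb R^{m\times n}$ and $m\ge n$. The input has zero mean and covariance $\sigma_b^2\mathbf I_m$.

The resources and the noise are those of [1]. There are $N=mn$ memristors. Their normalized target conductances $\mathbf z\in\mathbb R^{N}$ must satisfy

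$$\|\mathbf z\|^2\le NP, \tag{1}$$

where $P=\rho/r_{\mathrm T}^2$ in the notation of [1]. The programmed values are $\mathbf z+\mathbf e$. The entries of $\mathbf e$ are i.i.d., have zero mean and variance $\sigma_e^2>0$, and are independent of $\mathbf b$. We write $\gamma=P/\sigma_e^2$. Signed targets are allowed, although our scheme uses only $0$ and $\sqrt P$.

A *network* is a finite directed acyclic graph with $m$ inputs and $n$ outputs. Each node adds its incoming signals. Each edge multiplies its signal either by a fixed constant or by the programmed value of a memristor, and each memristor lies on at most one edge. The *depth* is the largest number of memristors on an input–output path, which is the number of serial steps. The scheme of [1] is a network of depth two.

The output is $\mathbf b\mathbf F(\mathbf z+\mathbf e)$, where each entry of $\mathbf F$ is a sum over paths of products of edge gains. Hence $\mathbf F$ is *multi-affine*, meaning affine in each variable separately, and its degree is at most the depth. The computation error is

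$$\mathcal E=\mathbb E\|\mathbf b\mathbf F(\mathbf z+\mathbf e)-\mathbf b\mathbf A\|^2=\sigma_b^2\,\mathbb E\|\mathbf F(\mathbf z+\mathbf e)-\mathbf A\|^2. \tag{2}$$

Let $\mathcal A$ be the class of all $m\times n$ matrices with given nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. The minimax error at depth $D$ is

$$\mathcal E_D^\star=\inf_{\text{networks of depth}\le D}\ \sup_{\mathbf A\in\mathcal A}\ \min_{\mathbf z\text{ satisfying (1)}}\mathcal E .$$

We write $\mathcal E^\star_\infty$ when the depth is unrestricted. The network is chosen before $\mathbf A$, so all information about the singular vectors must be held in the noisy memristors.

### 2.2. Baseline two-step scheme

Let $\mathbf A=\sum_{i=1}^r\sigma_i\mathbf u_i^{\mathsf T}\mathbf v_i$ be a singular value decomposition (SVD). Write its rank-$k$ truncation as $\mathbf L\mathbf R$, with $\mathbf L=\mathbf U_k\boldsymbol\Sigma_k^{1/2}$ and $\mathbf R=\boldsymbol\Sigma_k^{1/2}\mathbf V_k^{\mathsf T}$.

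Our baseline is the scheme of [2]. It programs $t_{\mathrm L}$ copies of $\mathbf L\mathbf D_{\mathrm L}$ and $t_{\mathrm R}$ copies of $\mathbf R\mathbf D_{\mathrm R}$, where $\mathbf D_{\mathrm L}$ and $\mathbf D_{\mathrm R}$ are positive diagonal matrices that may depend on $\mathbf A$. With $\bar{\mathbf E}_{\mathrm L}$ and $\bar{\mathbf E}_{\mathrm R}$ denoting the averaged write errors, it returns

$$\mathbf c'=\mathbf b(\mathbf L+\bar{\mathbf E}_{\mathrm L}\mathbf D_{\mathrm L}^{-1})(\mathbf R+\bar{\mathbf E}_{\mathrm R}\mathbf D_{\mathrm R}^{-1}). \tag{3}$$

Its parameters are *admissible* if it uses at most $N$ memristors and satisfies (1). Identity scalings give the scheme of [1].

## 3. Proposed Multi-Step Computation Scheme

Fix an integer $d\ge1$. We store first a sign, then a real number, and finally the terms of the SVD.

### 3.1. Voting array for a sign

Let $s\in\{\pm1\}$, let $t$ be a positive integer, and put

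$$\delta=\frac4{\gamma t},\qquad p=\frac12\Big(1-\frac1{\sqrt{1+\delta}}\Big),\qquad q_a=\Pr[\mathrm{Bin}(2a-1,p)\ge a].$$

A *switch* consists of $t$ parallel memristors, each with target $\sqrt P(1+s)/2$. If $\bar w$ is their average programmed value, define

$$X=\frac{2\bar w/\sqrt P-1}{\sqrt{1+\delta}}. \tag{4}$$

From a signal $y$, the switch forms $yX$ using one pass through its memristors and a fixed bypass. It then outputs the two signals $(y\pm yX)/2$.

A *voting array* has nodes $(l,h)$ for $0\le l\le2d-1$ and $h\in\{-l,-l+2,\dots,l\}$, with input at $(0,0)$. Every node with $l\le2d-2$ has its own switch, whose outputs go to $(l+1,h\pm1)$ respectively. There are $d(2d-1)\le2d^2$ switches.

For $a\in[d]$, *tap* $a$ adds the signals at the nodes $(2a-1,h)$ with weights $\operatorname{sgn}(h)/(1-2q_a)$. We denote the gain from the input to tap $a$ by $\hat s_a$. A path to this tap meets at most $2a-1$ memristors.

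### 3.2. Cell for a real coefficient

Given an accuracy parameter $\varepsilon\in(0,1]$, set

$$J=\Big\lceil\frac d2\log_2\frac1\varepsilon\Big\rceil,\qquad t_j=\Big\lceil\frac{4\cdot2^{-j/d}}{\gamma\varepsilon}\Big\rceil,\quad 0\le j\le J. \tag{5}$$

The numbers $\sum_{j=0}^J2^{-j}s_j$ with $s_j\in\{\pm1\}$ form a grid of spacing $2^{1-J}$ whose convex hull contains $[-1,1]$. To store $x\in[-1,1]$, round it at random to an adjacent grid point, preserving its mean. Then store each $s_j$ in a voting array with $t=t_j$.

A *cell* drives these arrays with a common input and adds their $a$-th taps with weights $2^{-j}$. We denote the resulting gains by $\hat x_1,\dots,\hat x_d$. Different cells are rounded independently.

Reversing all edges of a cell preserves its path sums. A *reversed cell* therefore has $d$ input terminals and one output, with gain $\hat x_a$ from terminal $a$.

### 3.3. Serial $2d$-step computation

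We use Kashin's theorem in the following form ([11]; see also [12, Thm. 2.2]). There are an absolute constant $\kappa\ge1$ and, for every $\ell$, a matrix $\mathbf W_\ell\in\mathbb R^{2\ell\times\ell}$ with $\|\mathbf W_\ell\|_{\mathrm{op}}\le\kappa/\sqrt{2\ell}$ such that every unit vector in $\mathbb R^\ell$ equals $\mathbf x\mathbf W_\ell$ for some $\mathbf x\in[-1,1]^{2\ell}$.

A *module* with parameter $\varepsilon$ approximates $\mathbf u^{\mathsf T}\mathbf v$ for unit vectors $\mathbf u=\mathbf x\mathbf W_m$ and $\mathbf v=\mathbf y\mathbf W_n$. It stores $\mathbf x$ in $2m$ cells and $\mathbf y$ in $2n$ reversed cells. Put $\hat{\mathbf u}_a=\hat{\mathbf x}_a\mathbf W_m$, $\hat{\mathbf v}_a=\hat{\mathbf y}_a\mathbf W_n$, and $\hat{\mathbf u}_0=\mathbf 0$.

First, the entries of $\mathbf b\mathbf W_m^{\mathsf T}$ drive the $2m$ cells. Adding their $a$-th taps gives the scalar $\beta_a=\mathbf b\hat{\mathbf u}_a^{\mathsf T}$, with $\beta_0=0$. Next, $\beta_a-\beta_{a-1}$ is applied to terminal $d+1-a$ of every reversed cell, and the vector of outputs is multiplied by $\mathbf W_n$. The transfer matrix of the module is

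$$\mathbf M=\sum_{a=1}^d(\hat{\mathbf u}_a-\hat{\mathbf u}_{a-1})^{\mathsf T}\hat{\mathbf v}_{d+1-a}. \tag{6}$$

A path through $\beta_a-\beta_{a-1}$ meets at most $(2a-1)+(2(d+1-a)-1)=2d$ memristors.

To divide the budget among the terms of the SVD, define

$$Q_d=\sum_{i=1}^r\sigma_i^{2/(d+1)},\qquad\theta=16\Big(1+\frac4\gamma\Big)d^3,\qquad\varepsilon_i=\frac{\theta Q_d}{n\,\sigma_i^{2/(d+1)}}. \tag{7}$$

For each $i$ with $\varepsilon_i\le1$, build a module $\mathbf M_i$ for $\mathbf u_i^{\mathsf T}\mathbf v_i$ with parameter $\varepsilon_i$. The other terms are dropped. The final output is

$$\mathbf c''=\mathbf b\sum_{i:\,\varepsilon_i\le1}\sigma_i\mathbf M_i .$$

The wiring and the fixed gains depend only on $m,n,d,P,\gamma$ and the singular values.

## 4. General Error Analysis

We bound the errors of the baseline and of the proposed scheme, and then prove a converse. The following lemma shows that only two moments of the noise matter. For a set $S$ of variables, $\partial_S$ denotes one differentiation in each of them.

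**Lemma 1.** *Let $f$ be a vector-valued multi-affine polynomial. Let $e_\nu$ be independent zero-mean real or complex random variables with $\mathbb E|e_\nu|^2=\omega_\nu$. Then $\mathbb Ef(\mathbf z+\mathbf e)=f(\mathbf z)$ and*

$$\mathbb E\|f(\mathbf z+\mathbf e)\|^2=\sum_S\|\partial_Sf(\mathbf z)\|^2\prod_{\nu\in S}\omega_\nu .$$

*Proof.* We have $f(\mathbf z+\mathbf e)=\sum_S\partial_Sf(\mathbf z)\prod_{\nu\in S}e_\nu$. The products for distinct sets $S$ are orthogonal in $L^2$. ∎

### 4.1. Error of the baseline scheme

**Theorem 2.** *Let $T_k=\operatorname{Tr}\boldsymbol\Sigma_k$. For all admissible parameters, the error of (3) satisfies*

$$\mathcal E'\ge\sigma_b^2\Big(\sum_{i>k}\sigma_i^2+\frac{T_k^2}{\gamma n}\Big).$$

*If $m=n$ and $k\le n/2$, some admissible parameters give*

$$\mathcal E'\le\sigma_b^2\Big(\sum_{i>k}\sigma_i^2+\Big(4+\frac2\gamma\Big)\frac{T_k^2}{\gamma n}\Big).$$

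*Proof.* Expanding (3) splits the error into four orthogonal terms, as in [1, 2]. This gives

$$\frac{\mathcal E'}{\sigma_b^2}=\sum_{i>k}\sigma_i^2+\frac{m\sigma_e^2}{t_{\mathrm L}}\operatorname{Tr}(\mathbf D_{\mathrm L}^{-2}\boldsymbol\Sigma_k)+\frac{\sigma_e^2}{t_{\mathrm R}}\operatorname{Tr}(\mathbf D_{\mathrm R}^{-2})\Big(T_k+\frac{m\sigma_e^2}{t_{\mathrm L}}\operatorname{Tr}\mathbf D_{\mathrm L}^{-2}\Big).$$

Constraint (1) implies $t_{\mathrm L}\operatorname{Tr}(\mathbf D_{\mathrm L}^2\boldsymbol\Sigma_k)\le mnP$. By Cauchy–Schwarz, $\operatorname{Tr}(\mathbf D_{\mathrm L}^2\boldsymbol\Sigma_k)\operatorname{Tr}(\mathbf D_{\mathrm L}^{-2}\boldsymbol\Sigma_k)\ge T_k^2$. Hence the second term is at least $T_k^2/(\gamma n)$.

For the upper bound, take $t_{\mathrm L}=t_{\mathrm R}=1$ and let both scalings be $(n^2P/(2T_k))^{1/2}$ times the identity. These parameters are admissible, and the noise terms add up to $4T_k^2/(\gamma n)+4kT_k^2/(\gamma n)^2$. ∎

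### 4.2. Error of the proposed scheme

**Lemma 3.** *A voting array satisfies $\mathbb E\hat s_a=s$ and $\operatorname{Var}(\hat s_a)\le(1+\delta)\delta^a$ for all $a\in[d]$.*

*Proof.* The variables (4) of different switches are independent, with $\mathbb EX=s(1-2p)$ and $\mathbb EX^2=1$. The gain $\hat s_a$ is multi-affine in them. By Lemma 1, its first two moments do not change if we replace them by independent signs, each equal to $-s$ with probability $p$.

After this replacement, every switch sends its whole signal in one direction. The signal follows a random walk and meets a new switch at each level. Therefore $(1-2q_a)\hat s_a$ is the majority of $2a-1$ independent votes, and it equals $-s$ with probability $q_a$. It follows that

$$\mathbb E\hat s_a=s,\qquad\operatorname{Var}(\hat s_a)=\frac{4q_a(1-q_a)}{(1-2q_a)^2}. \tag{8}$$

Majority is the minimum-error rule for a uniformly distributed sign, so it is no worse than copying the first vote. Thus $q_a\le p$, and $(1-2q_a)^{-2}\le1+\delta$. Also $p\le\delta/4$, since $(1+\delta)^{-1/2}\ge1-\delta/2$. A union bound now gives $4q_a\le4\binom{2a-1}ap^a\le(4p)^a\le\delta^a$. ∎

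The array therefore has the mean squared error of a digital majority vote, although it contains no comparator.

**Lemma 4.** *A cell uses at most $\theta/(4\varepsilon)$ memristors. Over the rounding and the noise, $\mathbb E\hat x_a=x$ and $\operatorname{Var}(\hat x_a)\le7\varepsilon^a$ for all $a\in[d]$.*

*Proof.* By (5), array $j$ has $\delta_j\le\varepsilon2^{j/d}\le\varepsilon2^{J/d}\le2$. The rounding is unbiased and has variance at most $4^{-J}\le\varepsilon^d$. Given the rounding, the arrays are independent and unbiased. Hence $\mathbb E\hat x_a=x$, and Lemma 3 gives

$$\operatorname{Var}(\hat x_a)\le\varepsilon^d+\sum_{j=0}^J4^{-j}\cdot3\varepsilon^a2^{ja/d}\le\varepsilon^a+3\varepsilon^a\sum_{j\ge0}2^{-j}=7\varepsilon^a .$$

For the count, $\log_2y\le2(y-1)$ for $y\ge1$ gives $J+1\le2+d(1/\varepsilon-1)\le2d/\varepsilon$. Also $\sum_{j\ge0}2^{-j/d}\le2d$, because $1-2^{-y}\ge y/2$ on $[0,1]$. The number of memristors is therefore at most

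$$2d^2\sum_{j=0}^Jt_j\le2d^2\Big(\frac{2d}\varepsilon+\frac{8d}{\gamma\varepsilon}\Big)=\frac\theta{4\varepsilon}.\qquad∎$$

**Theorem 5.** *For every $d\ge1$, the proposed network has depth at most $2d$ and uses at most $mn$ memristors. For every $\mathbf A\in\mathcal A$, there are targets in $\{0,\sqrt P\}$, which satisfy (1), whose error obeys*

$$\mathcal E''\le289\,\kappa^4d^2\,\sigma_b^2\Big(\frac\theta n\Big)^dQ_d^{\,d+1}. \tag{9}$$

*Proof.* The depth was checked in Section 3.3. Module $i$ has $2m+2n\le4m$ cells. By Lemma 4 and (7), the total number of memristors is at most $\sum_im\theta/\varepsilon_i=mn$.

Consider one module, and write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, with the expectation over rounding and noise. Lemma 4 and the bound on $\|\mathbf W_\ell\|_{\mathrm{op}}$ show that $\hat{\mathbf u}_a$ and $\hat{\mathbf v}_a$ are unbiased for $a\in[d]$, with

$$\|\hat{\mathbf u}_a-\mathbf u\|_{L^2}\le\sqrt7\kappa\,\varepsilon^{a/2},\qquad\|\hat{\mathbf v}_a-\mathbf v\|_{L^2}\le\sqrt7\kappa\,\varepsilon^{a/2}.$$

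The first inequality also holds for $a=0$, so $\|\hat{\mathbf u}_a-\hat{\mathbf u}_{a-1}\|_{L^2}\le2\sqrt7\kappa\,\varepsilon^{(a-1)/2}$. Telescoping in (6) gives

$$\mathbf M-\mathbf u^{\mathsf T}\mathbf v=(\hat{\mathbf u}_d-\mathbf u)^{\mathsf T}\mathbf v+\sum_{a=1}^d(\hat{\mathbf u}_a-\hat{\mathbf u}_{a-1})^{\mathsf T}(\hat{\mathbf v}_{d+1-a}-\mathbf v).$$

The family $(\hat{\mathbf u}_a)$ is independent of the family $(\hat{\mathbf v}_a)$. Hence every term has zero mean, and the $L^2$ norm of each outer product factors. By the triangle inequality,

$$\|\mathbf M-\mathbf u^{\mathsf T}\mathbf v\|_{L^2}\le(\sqrt7\kappa+14d\kappa^2)\,\varepsilon^{d/2}\le17d\kappa^2\varepsilon^{d/2}.$$

Different modules are independent and unbiased, so their variances add. The dropped terms of the SVD are mutually orthogonal. Averaged over the rounding, $\mathcal E''/\sigma_b^2$ is therefore at most

$$\sum_{i:\,\varepsilon_i>1}\sigma_i^2+289\kappa^4d^2\sum_{i:\,\varepsilon_i\le1}\sigma_i^2\varepsilon_i^d\le289\kappa^4d^2\sum_{i=1}^r\sigma_i^2\varepsilon_i^d .$$

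By (7), the last sum equals $(\theta/n)^dQ_d^{d+1}$. Some outcome of the rounding does at least as well as the average, which gives the required targets. ∎

### 4.3. Error of an arbitrary network

The converse hides many independent coefficients in a member of $\mathcal A$ and shows that a low-degree polynomial cannot recover them accurately. Assume $m\ge36$, fix $k\in[r]$, and put

$$k'=\lceil k/2\rceil,\qquad m'=m-k',\qquad K=m'k',\qquad\tau=\frac{\sigma_k}{4\sqrt m}.$$

Since $m'\ge m/3$, we have

$$12\le K\le N,\qquad N/K\le6n/k,\qquad\tau^2K\ge k\sigma_k^2/96. \tag{10}$$

Call $\mathbf X\in\mathbb R^{m'\times k'}$ *good* if $\|\mathbf X\|_{\mathrm{op}}\le4\sqrt m$.

**Lemma 6.** *If $\mathbf X$ is good, then $\tau\mathbf X$ is the upper-left block of a matrix in $\mathcal A$. If the entries of $\mathbf X$ are i.i.d. uniform on $\{\pm1\}$, or on $[-1,1]$, then $\mathbf X$ is good with probability at least $1/2$.*

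*Proof.* For good $\mathbf X$, the matrix $\mathbf C=\tau\mathbf X\boldsymbol\Sigma_{k'}^{-1}$ has operator norm at most one. Stacking $\mathbf C$ above $(\mathbf I-\mathbf C^{\mathsf T}\mathbf C)^{1/2}$ gives $k'$ orthonormal columns in $\mathbb R^m$. Complete them to an orthogonal matrix $\mathbf U$. If $\boldsymbol\Sigma$ is the $m\times n$ diagonal matrix of singular values, then $\mathbf U\boldsymbol\Sigma\in\mathcal A$ has the required block.

A standard Gaussian $m'\times k'$ matrix $\mathbf G$ satisfies $\mathbb E\|\mathbf G\|_{\mathrm{op}}\le\sqrt{m'}+\sqrt{k'}\le\sqrt{2m}$ [15]. Its conditional mean given its signs is $\sqrt{2/\pi}$ times its sign matrix. Jensen's inequality therefore gives $\mathbb E\|\mathbf X\|_{\mathrm{op}}\le\sqrt{\pi m}<2\sqrt m$ for uniform signs. A uniform matrix on $[-1,1]$ is the conditional mean of its unbiased rounding to signs, so the same bound holds for it. Markov's inequality finishes the proof. ∎

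The next lemma is the main step. Its hypothesis involves derivatives only up to half the degree, which is why the converse matches Theorem 5.

**Lemma 7.** *Let $f:\mathbb R^N\to\mathbb R^K$ be multi-affine of degree at most $2d$. Suppose that for at least half of all $\mathbf x\in\{\pm1\}^K$ there is $\mathbf y\in\mathbb R^N$ with $\|\mathbf y\|^2\le\Lambda$ and*

$$\|f(\mathbf y)-\mathbf x\|^2+\sum_{1\le|S|\le d}\|\partial_Sf(\mathbf y)\|^2\le\frac K8. \tag{11}$$

*Then $K\le8\ln\big(2\binom{N+\ell}\ell\big)$, where $\ell=\lfloor64\Lambda\rfloor$.*

*Proof.* **Step 1: a symmetric kernel.** Define

$$B(\mathbf y,\mathbf w)=\sum_{|S|\le d}\frac{\binom d{|S|}}{\binom{2d}{|S|}}\,\partial_Sf(\mathbf y)\prod_{\nu\in S}(w_\nu-y_\nu).$$

The Bernstein polynomials $\pi_i(t)=\binom{2d}it^i(1-t)^{2d-i}$ form a basis for the polynomials of degree at most $2d$, and $t^j=\sum_i\binom ij\binom{2d}j^{-1}\pi_i(t)$. Hence $B(\mathbf y,\mathbf w)$ is the coefficient of $\pi_d$ in $t\mapsto f(\mathbf y+t(\mathbf w-\mathbf y))$. Exchanging $\mathbf y$ and $\mathbf w$ replaces $t$ by $1-t$, which fixes that coefficient. Thus $B(\mathbf y,\mathbf w)=B(\mathbf w,\mathbf y)$.

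Let $\mathbf g$ have the standard complex Gaussian law $\mu$, with density $\pi^{-N}\exp(-\|\mathbf w\|^2)$ on $\mathbb C^N$. The ratios of binomial coefficients in $B$ are at most one. For a pair satisfying (11), Lemma 1 therefore gives

$$\mathbb E\|B(\mathbf y,\mathbf y+\mathbf g)-\mathbf x\|^2\le K/8. \tag{12}$$

**Step 2: self-adjoint operators.** Let $\mathcal H$ be the Hilbert space of entire functions in $L^2(\mu)$. The monomials $\prod_\nu w_\nu^{i_\nu}/\sqrt{i_\nu!}$ form an orthonormal basis of $\mathcal H$ [17]. For real $\mathbf y$, let

$$\psi_{\mathbf y}(\mathbf w)=\exp\big(\mathbf y\mathbf w^{\mathsf T}-\|\mathbf y\|^2/2\big).$$

Completing the square and expanding in the basis give three facts:

- **(a)** $|\psi_{\mathbf y}|^2\,d\mu$ is the law of $\mathbf y+\mathbf g$. In particular, $\|\psi_{\mathbf y}\|=1$.
- **(b)** $\langle\phi,\psi_{\mathbf y}\rangle=\phi(\mathbf y)\exp(-\|\mathbf y\|^2/2)$ for every $\phi\in\mathcal H$.
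- **(c)** The degree-$i$ part of $\psi_{\mathbf y}$ has squared norm $\exp(-\|\mathbf y\|^2)\|\mathbf y\|^{2i}/i!$.

Choose one $\mathbf y$ for each $\mathbf x$ covered by the hypothesis, and let $V$ be the span of the corresponding $\psi_{\mathbf y}$. Exponentials with distinct $\mathbf y$ are linearly independent. For $j\in[K]$, we can thus define an operator $T_j$ on $V$ by letting $T_j\psi_{\mathbf y}$ be the orthogonal projection of $B_j(\mathbf y,\cdot)\psi_{\mathbf y}$ onto $V$. By (b), for any two chosen points,

$$\langle T_j\psi_{\mathbf y},\psi_{\mathbf y'}\rangle=B_j(\mathbf y,\mathbf y')\exp(-\|\mathbf y-\mathbf y'\|^2/2).$$

This is real and symmetric, so $T_j$ is self-adjoint. Projection does not increase norms, so (a) and (12) give

$$\sum_j\|(T_j-x_j)\psi_{\mathbf y}\|^2\le K/8$$

for each chosen pair.

Let $R_j=\operatorname{sgn}(T_j)$, with $\operatorname{sgn}(0)=1$, extended by zero on $V^\perp$. Put $H_{\mathbf x}=\sum_jx_jR_j$. For real $t$ and $x=\pm1$ we have $1-x\operatorname{sgn}(t)\le2(t-x)^2$. The spectral theorem then yields

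$$\langle H_{\mathbf x}\psi_{\mathbf y},\psi_{\mathbf y}\rangle\ge K-2\cdot K/8=3K/4. \tag{13}$$

**Step 3: a dimension bound.** Let $\Pi$ be the projection onto polynomials of degree at most $\ell$. Its rank is $\Delta=\binom{N+\ell}\ell$. By (c) and Markov's inequality for a Poisson variable,

$$\|\psi_{\mathbf y}-\Pi\psi_{\mathbf y}\|^2\le\Lambda/(\ell+1)\le1/64.$$

Since $\|H_{\mathbf x}\|_{\mathrm{op}}\le K$, replacing $\psi_{\mathbf y}$ by $\Pi\psi_{\mathbf y}$ changes the left side of (13) by at most $K/4$. Hence $\lambda_{\max}(\Pi H_{\mathbf x}\Pi)\ge K/2$ for at least half of all $\mathbf x$.

For fixed Hermitian $\Delta\times\Delta$ matrices $Z_j$ and independent uniform signs $x_j$, it is known [16, Thm. 1.2] that

$$\Pr\Big[\lambda_{\max}\Big(\sum_jx_jZ_j\Big)\ge t\Big]\le\Delta\exp\Big(-\frac{t^2}{2\|\sum_jZ_j^2\|_{\mathrm{op}}}\Big).$$

Take $t=K/2$ and $Z_j=\Pi R_j\Pi$ on the range of $\Pi$. Each $Z_j$ has norm at most one, so $1/2\le\Delta\exp(-K/8)$. ∎

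**Theorem 8.** *Let $m\ge36$. For every $d\ge1$ and $k\in[r]$,*

$$\mathcal E^\star_{2d}\ge\frac{\sigma_b^2\,k\sigma_k^2}{768}\Big(\frac{10^{-5}\,k}{(1+\gamma)\,n\ln(\mathrm en/k)}\Big)^d, \tag{14}$$

$$\mathcal E^\star_\infty\ge\frac{\sigma_b^2\,k\sigma_k^2}{192\pi\mathrm e}\,(1+\gamma)^{-6n/k}. \tag{15}$$

*Consequently, there are $c,C>0$, depending only on $d$ and $\gamma$, such that for every singular-value profile*

$$\frac{c}{\ln^{2d+1}(\mathrm en)}\cdot\frac{\sigma_b^2\,Q_d^{\,d+1}}{n^d}\ \le\ \mathcal E^\star_{2d}\ \le\ C\,\frac{\sigma_b^2\,Q_d^{\,d+1}}{n^d}. \tag{16}$$

*Proof.* For a given network, let $\mathbf F_0$ be the upper-left $m'\times k'$ block of $\mathbf F$, viewed as a vector in $\mathbb R^K$.

To prove (14), let $\eta\le1$ be the quantity raised to the power $d$ there. Suppose that a network of depth at most $2d$ has worst-case error at most $\sigma_b^2\eta^d\tau^2K/8$. Define

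$$f(\mathbf y)=\tau^{-1}\mathbf F_0(\sigma_e\mathbf y/\sqrt\eta).$$

For a good sign matrix $\mathbf X$, let $\mathbf z$ be optimal for the matrix given by Lemma 6, and set $\mathbf y=\sqrt\eta\,\mathbf z/\sigma_e$. Then $\|\mathbf y\|^2\le\Lambda:=\eta\gamma N$. By Lemma 1 and (2), the left side of (11) is at most

$$\frac1{\tau^2\eta^d}\Big(\|\mathbf F_0(\mathbf z)-\tau\mathbf X\|^2+\sum_{S\ne\emptyset}\sigma_e^{2|S|}\|\partial_S\mathbf F_0(\mathbf z)\|^2\Big)\le\frac K8.$$

Thus Lemma 7 applies.

Put $\xi=K/(64N)\le1/64$. Weighting each monomial by $\xi$ to the power of its degree shows that $\binom{N+\ell}\ell\le\xi^{-\ell}(1-\xi)^{-N}$. By (10), we have $\ell\le384\,\eta\gamma Kn/k$ and $\ln(1/\xi)\le\ln(384n/k)\le6\ln(\mathrm en/k)$. Hence

$$\ln\binom{N+\ell}\ell\le\ell\ln\frac1\xi+2\xi N\le\frac{2304}{10^5}K+\frac K{32}\le\frac K{16}.$$

Lemma 7 now gives $K\le16\ln2<12$, contradicting (10). The last inequality in (10) then yields (14).

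To prove (15), take any network and any number $\mathcal E_0$ strictly above its worst-case error. By Lemma 1 we may assume that the noise is Gaussian. Let $\mathbf X$ be uniform on the compact set of good matrices with entries in $[-1,1]$. This set has volume at least $2^{K-1}\ge1$, so the differential entropy of $\mathbf X$ is nonnegative.

By Lemma 6, each such $\mathbf X$ has targets $\mathbf z$ satisfying (1) for which $\hat{\mathbf X}=\tau^{-1}\mathbf F_0(\mathbf z+\mathbf e)$ has mean squared error below $\mathcal E_0/(\sigma_b^2\tau^2)$. The same targets work in a neighborhood of $\mathbf X$. By compactness, $\mathbf z$ can therefore be taken to be a measurable, finite-valued function of $\mathbf X$. The Gaussian maximum-entropy bound, data processing and the capacity of the Gaussian channel [18] give

$$-\frac K2\ln\frac{2\pi\mathrm e\,\mathcal E_0}{\sigma_b^2\tau^2K}\le I(\mathbf X;\hat{\mathbf X})\le I(\mathbf z;\mathbf z+\mathbf e)\le\frac N2\ln(1+\gamma).$$

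Rearranging and using (10) proves (15).

The upper bound in (16) is Theorem 5. For the lower bound, let $Y=\max_kk^{d+1}\sigma_k^2$. Then $\sigma_i^{2/(d+1)}\le Y^{1/(d+1)}/i$ for all $i$, so $Q_d^{d+1}\le Y\ln^{d+1}(\mathrm en)$. Apply (14) at the maximizing $k$. ∎

The quantity $Q_d^{d+1}$ is the squared Schatten $2/(d+1)$ quasi-norm of $\mathbf A$. For two steps it is the squared nuclear norm, which also appears in Theorem 2. Each further pair of steps gains a factor of $n$ in the denominator of (16), while the numerator becomes more sensitive to small singular values.

## 5. Asymptotic Analysis for the Harmonic Singular-Value Profile

### 5.1. Asymptotic error

We now specialize to the class of [1]: $m=n$, $\sigma_i=\lambda/i$ for $i\in[r]$, and $\lambda\le n\sqrt{6P}/\pi$. The parameters $P$, $\sigma_e$ and $\sigma_b$ are fixed, and constants may depend on them.

**Theorem 9.** *Let $n\ge36$, $1\le r\le n$, and $\lambda=\Theta(n)$. For each fixed $d\ge2$, there are $c,C>0$, independent of $n$ and $r$, such that*

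$$\frac{c\,n}{\ln^d(\mathrm en/r)}\Big(\frac rn\Big)^{d-1}\le\mathcal E^\star_{2d}\le C\,n\Big(\frac rn\Big)^{d-1}. \tag{17}$$

*For $d=1$, (17) holds with an extra factor $\ln^2(\mathrm er)$ on the right. At unrestricted depth, for suitable $c,C>0$,*

$$c\,n\exp(-Cn/r)\le\mathcal E^\star_\infty\le C\,n\exp\big(-c\,(n/r)^{1/3}\big). \tag{18}$$

*The proposed scheme attains all the upper bounds, and they need only $\lambda\le n\sqrt{6P}/\pi$.*

*Proof.* The lower bounds follow from (14) and (15) with $k=r$, since $r\sigma_r^2=\lambda^2/r$ is of order $n^2/r\ge n$.

For $d=1$ we have $Q_1^2\le\lambda^2\ln^2(\mathrm er)$. For $d\ge2$,

$$Q_d^{d+1}\le\lambda^2\Big(\int_0^rx^{-2/(d+1)}\,dx\Big)^{d+1}=\lambda^2r^{d-1}\Big(\frac{d+1}{d-1}\Big)^{d+1}\le27\lambda^2r^{d-1}.$$

Substituting into (9) gives the upper bounds at fixed depth. It also gives

$$\mathcal E''\le C'd^2\,n\,\frac nr\Big(\frac{\theta r}n\Big)^d$$

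for all $d\ge2$, with $C'$ independent of $d$.

For (18), choose $d=\big\lfloor\big(n/(16\mathrm e(1+4/\gamma)r)\big)^{1/3}\big\rfloor$. If $d\ge2$, then $(\theta r/n)^d\le\mathrm e^{-d}$, and the factor $d^2n/r$ is absorbed by reducing the constant in the exponent. Otherwise $n/r$ is bounded, and (17) with $d=2$ suffices. ∎

Letting the rank grow as a power of $n$ gives a direct comparison with [1, Prop. 5].

**Proposition 10.** *Let $n\to\infty$, $\lambda=\Theta(n)$, and $r=\Theta(n^\alpha)$ with fixed $\alpha\in(0,1]$.*

1. *The smallest error of the baseline (3), over all admissible parameters, is $\Theta(n\ln^2n)$.*
2. *For fixed $d\ge2$, the proposed scheme has error $\mathcal O(n^{1-(d-1)(1-\alpha)})$. In particular, four steps give $\mathcal O(n^\alpha)$. For every fixed $d\ge1$,*
$$\lim_{n\to\infty}\frac{\ln\mathcal E^\star_{2d}}{\ln n}=1-(d-1)(1-\alpha).$$
3. *If $\alpha=1$, then $\mathcal E^\star_D=\Theta(n)$ for all $4\le D\le\infty$. If $\alpha<1$, then $\mathcal E^\star_\infty$ tends to zero faster than every power of $1/n$.*

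*Proof.* For item 1, apply Theorem 2 with $k=\min\{r,\lfloor n/2\rfloor\}$. The truncation error is either zero or at most $\lambda^2/\lfloor n/2\rfloor=\mathcal O(n)$, and $T_k^2/n=\mathcal O(n\ln^2n)$.

Conversely, if $k\le\sqrt r$, the truncation error is at least $\lambda^2\big(\frac1{k+1}-\frac1{r+1}\big)=\Omega(n^{3/2})$. If $k>\sqrt r$, then $T_k\ge\frac\lambda2\ln r$, and Theorem 2 gives $\Omega(n\ln^2n)$.

Items 2 and 3 follow from Theorem 9 and the fact that $\mathcal E^\star_D$ is nonincreasing in $D$. ∎

Four steps therefore outperform every admissible tuning of the schemes of [1, 2] as $n\to\infty$, for every $\alpha$. When $\alpha<1$, the total error vanishes at any fixed depth $2d$ with $d>1+1/(1-\alpha)$. Three questions remain open: the logarithmic gap in (17), the exponents at odd depths, and the correct power of $n/r$ in (18), which lies between $1/3$ and $1$.

### 5.2. A numerical example

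The gain from voting can be computed exactly. For $d=a=2$, the array has six switches, and (8) becomes

$$\operatorname{Var}(\hat s_2)=\frac{3\delta^2+4\delta^3}{(2+3\delta)^2}.$$

Averaging the same $6t$ memristors, with the same targets, gives variance $\delta/6$. For $P=1$ and $\sigma_e^2=0.05$, the two formulas give the following values.

| Memristors per sign | Averaging | Voting array |
|---|---|---|
| $60$ | $3.3\times10^{-3}$ | $2.9\times10^{-4}$ |
| $600$ | $3.3\times10^{-4}$ | $3.0\times10^{-6}$ |

Ten times as many memristors reduce the variance by a factor of ten under averaging, and by nearly one hundred under voting. At the matrix level, for $\alpha=1/2$, the optimal exponents at depths $2,4,6,8$ are $1,\tfrac12,0,-\tfrac12$, compared with the exponent $\tfrac32$ in [1]. The constants in (9) are not optimized, and we do not claim that the full scheme has an advantage for small matrices.
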